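# Instance-Optimal Interviewing for Diverse Cohort Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a committee lose by not knowing its applicant pool before it starts to interview? Can it learn, within one season, whom to screen cheaply, whom to interview at length, and when to stop? We answer these questions in the strong and weak pull model of Schumann, Counts, Foster and Dickerson, with Gaussian scores. The committee admits up to $K$ of $n$ applicants from $L$ groups, and reviews everyone it admits. Its benchmark is the best adaptive policy that is told all the utilities in each group, but not who has which. For every budget, every menu of interviews and every monotone, concave, Lipschitz objective of the groups' total utilities, we give one policy that comes within $\tilde O(\sqrt{LK})$ of this benchmark on every pool, using the same budget. We prove that the rate is optimal up to logarithmic factors. We also determine the optimal rate, $\tilde\Theta(L^{3/4}K^{1/4})$, for the square-root diversity function.

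> *"To consult the statistician after an experiment is finished is often merely to ask him to conduct a post mortem examination."* – R. A. Fisher (1938)

## 1 Introduction

What is the best cohort that a fixed interviewing budget can buy, and can a committee obtain it without knowing the pool? Schumann et al. [20] model applicants as bandit arms. A file review is a cheap, noisy *weak pull*, and an interview is a costly, precise *strong pull*. Their algorithm, SWAP, mixes the two at random. They leave open when mixing is best, and they study their diversity objective only experimentally.

Their bounds concern the cost of identifying the best cohort exactly. Their admissions experiment runs in a different regime, at about 1.2 pulls per applicant. There, many decisions stay uncertain, and a constant factor in the budget can change the value of the cohort by a constant fraction. The best allocation also depends on the pool, which determines how many applicants deserve a second look and whether that look should be an interview.

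We show that advance knowledge of the pool is worth very little. Our policy, POLO, matches the best pool-aware policy up to a lower-order term, with no increase in budget. With $\sigma$ the noise of a weak pull, its loss on every pool is
$$O\big((1+\sigma)\sqrt{LK}\,\log^{21}n\big).$$
The bound does not depend on the budget, the gaps between applicants, or the number, costs and gains of the interview types. For fixed $L$ and $\sigma$, the loss per seat vanishes once $K$ exceeds a fixed power of $\log n$. We give matching lower bounds. One of them shows that the choice between a single weak and a single strong pull type already forces a loss of order $\sqrt K$.

## 2 Related Work

Chen et al. [8] introduced combinatorial pure exploration, on which SWAP builds. Schumann et al. [21] extend the model to tiers of interviews. Their guarantees are for linear objectives, and the user supplies the shortlist sizes or stage budgets. Oettershagen [16] studies top-$K$ selection with a noisy and an exact oracle.

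With one type of pull, Zhou et al. [24] find the worst-case cost of a cohort of nearly maximal total utility, and Chen et al. [5] give instance-dependent bounds. Chen, Li and Qiao [7] are nearly instance-optimal for exact top-$K$ identification. For the best arm, Aronow et al. [3] and Yao et al. [23] resolve the gap-entropy conjecture. These results lose constant or logarithmic factors in cost, whereas we compare policies at equal cost. Our criterion is expected value, so our theorem does not imply their identification guarantees.

Our benchmark comes from the compound decision theory of Robbins [17]. Greenshtein and Ritov [12], Weinstein [22], and Han and Niles-Weed [14] compare shuffled and independent parameters under a fixed design. Coey and Hung [9] and Chen et al. [6] bound the regret of selection from scores already collected. Adusumilli et al. [1] study estimation after adaptive sampling. Here the benchmark also chooses which data to collect. When priors are known, Guha and Munagala [13] approximate such design problems through single-arm relaxations.

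We borrow several techniques. Optimistic planning under concave rewards and budgets is due to Agrawal and Devanur [2]. Our confidence sets follow optimistic maximum likelihood [15], and one counting argument is from Russo and Van Roy [18]. Polynomial approximation of Gaussian mixtures is standard [11], as are the method of types [10] and Stein's identity [19].

## 3 Problem Formulation

There are $n\ge2$ applicants, divided into known nonempty groups $P_1,\dots,P_L$ of sizes $n_g$. Applicant $a$ has a fixed, unknown utility $u_a\in[0,1]$. We write $G_g$ for the empirical distribution of the utilities in $P_g$.

**Strong and weak pulls.** A *menu* is a finite set of pairs $(j,s)$ with $j>0$ and $s\ge1$. Such a pull of $a$ costs $j$ and returns an independent score distributed as $N(u_a,\sigma^2/s)$. The weak pull of [20] is $(1,1)$.

A *policy* knows the menu and $\sigma$. It makes adaptive pulls of total cost at most $B>0$ and returns a cohort $M$ of at most $K\le n$ applicants. Each member of $M$ must have been pulled at least once, as is the case in SWAP.

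**Objectives.** Let $S_g=\sum_{a\in M\cap P_g}u_a$. An objective $w(M)=F(S_1,\dots,S_L)$ is *admissible* if $F$ is concave and nondecreasing, $F(0)=0$, and $|F(S)-F(S')|\le\|S-S'\|_1$. The top-$K$ objective $w_{\rm top}=\sum_gS_g$ is admissible. Overlapping attributes, such as gender and region, are handled by taking their intersections as the groups.

**The benchmark.** Permute the utilities uniformly at random within each group. Let $\mathrm{OPT}(u)$ be the supremum of $\mathbb E\,w(M)$ on this shuffled pool over all policies, including those designed for $u$. The *regret* of a policy on $u$ is $\mathrm{OPT}(u)-\mathbb E\,w(M)$.

## 4 POLO: An Algorithm for Allocating Interviews in an Unknown Pool

POLO stands for pool-oblivious local optimism. It examines applicants one at a time and spends precise measurements only near one admission cutoff per group. It plans with the most favorable description of the pool that fits its data.

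**Conventions.** Rescale costs so that $B=K$. If $\sigma<1$, replace $(\sigma,s)$ by $(1,s/\sigma^2)$, so that $\sigma\ge1$. For a large absolute constant $C_0$, put
$$\ell=\lceil C_0\log n\rceil,\qquad\gamma=\sqrt{L/K},\qquad\delta=n^{-10}.$$
Note that $\gamma K=L/\gamma=\sqrt{LK}$. We assume $\sigma\ell^{21}\gamma\le1$, since otherwise Theorem 2 follows from $\mathrm{OPT}\le K$. In particular $\sigma\ell^{21}\le\sqrt n$.

**Score paths.** Give each applicant a path $X_t=ut+W_t$, where $u$ is the applicant's utility and $W$ is a Brownian motion. A pull of gain $s$ advances the applicant's *clock* by $s/\sigma^2$ and reveals the path up to the new clock. This is equivalent to the original model, because a policy can fill in the path with Brownian bridges, whose law does not involve $u$. Also give each applicant an unobserved, independent *coin* $b\sim\mathrm{Bernoulli}(u)$.

For a *center* $c\in[0,1]$, the *exit time* is
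$$\zeta=\min\Big\{n^4,\ \inf\{t\ge1:|X_t-ct|\ge4\sqrt{\ell t}\}\Big\}.$$
The *record* consists of the coin and the path up to time $\zeta+2$. Let $\nu_u$ be its law.

**Lemma 1 (few types).** *There is $d=O(\ell^3)$ such that, for every center, there are laws $Q_1,\dots,Q_d$ on records and probability vectors $\phi(u)$ for which $\sum_z\phi_z(u)Q_z$ is within total variation $\delta$ of $\nu_u$, for all $u\in[0,1]$.*

We call $z$ a *type* and write $Q_p=\sum_zp_zQ_z$. Let $\mathcal G_c$ be the set of probability vectors whose entries are positive multiples of $\delta/d$ and which lie within total variation $\delta$ of the convex hull of the vectors $\phi(u)$.

**Protocols.** A *protocol* $\pi$ is a deterministic rule that pulls one applicant adaptively and then makes a decision $A\in\{0,1\}$. It may admit only after at least one pull. Let $C$ be its cost and $T$ its final clock.

A protocol is *capped* if $C\le1/\gamma$ always. It is *$c$-local* if it starts no pull at a clock of $\zeta$ or more, and $A$ depends only on the path up to $\min(T,\zeta)$. Its *transcript* is then the path up to $\min(T,\zeta+2)$. Under a law $Q$, define
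$$x(\pi,Q)=\mathbb E_Q\big(bA,\ A,\ C+\gamma C^2\big).$$
The coordinates are utility, seats, and cost with a margin for variance. At a *price* $y=(\alpha,\theta,\lambda)\ge0$, the payoff is $\langle y,x\rangle=\alpha x_1-\theta x_2-\lambda x_3$.

**Planning.** Each group passes through phases, each with a fixed center $c_g$. Let $\beta=4d\ell$. The confidence set $\mathcal C_g$ contains those $p\in\mathcal G_{c_g}$ for which the likelihood under $Q_p$ of the current phase's transcripts is at least $e^{-\beta}$ times the maximum. Let $\mathcal X_g$ be the closed convex hull of the points $x(\pi,Q_p)$ with $\pi$ capped and $c_g$-local and $p\in\mathcal C_g$. With $K'=(1-\ell^{17}\gamma)K$, POLO solves
$$J=\max\Big\{F\big((n_gx_{g,1})_g\big):\ x_g\in\mathcal X_g,\ \sum_gn_gx_{g,2}\le K',\ \sum_gn_gx_{g,3}\le K'\Big\}.\tag{1}$$

Put $F^*(\alpha)=\max_{S\in[0,n]^L}(F(S)-\alpha\cdot S)$. Since $F$ has supergradients in $[0,1]^L$, we have $F(S)=\min_{\alpha\in[0,1]^L}(F^*(\alpha)+\alpha\cdot S)$ on $[0,n]^L$. Rejecting everyone is strictly feasible in (1). Convex duality therefore gives prices $y_g=(\alpha_g,\theta,\lambda)$, with $\alpha\in[0,1]^L$, such that
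$$J=F^*(\alpha)+(\theta+\lambda)K'+\sum_gn_g\max_{x\in\mathcal X_g}\langle y_g,x\rangle.\tag{2}$$
Every term is nonnegative and $J\le K'$, so $\theta+\lambda\le1$.

**Algorithm 1 (POLO).**

1. Shuffle each group. Give the $k$th member of $P_g$ the *slot* $((k-1)/n_g,\,k/n_g]$.
2. For each group, set $Y_g=(2,0,0)$ and open a phase with center $0$.
3. Sweep $t$ from $0$ to $1$, holding solutions $x_g(t),y_g(t)$ of (1) and (2). Recompute them whenever some $\mathcal X_g$ changes. When the slot of $a\in P_g$ ends:
   - Let $\bar x_a$ and $\bar y_a$ be the averages of $x_g(t)$ and $y_g(t)$ over the slot.
   - Write $\bar x_a$, up to $\delta$ in each coordinate, as a mixture of four of the points $x(\pi,Q_p)$ that generate $\mathcal X_g$.
   - Draw $(\pi,p)$ from this mixture, run $\pi$ on $a$, and follow its decision.
   - Add $\bar y_a$ to $Y_g$. If $Y_{g,1}$ has grown by a factor of at least $3/2$ in this phase, open a new phase. Its center is the multiple of $n^{-2}$ nearest to $\min(1,Y_{g,2}/Y_{g,1})$.
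4. Return the admitted applicants. Stop early if a pull or an admission would violate a constraint.

The set $\mathcal X_g$ is constant during a slot of group $g$, so $\bar x_a\in\mathcal X_g$. The mixture exists by Carathéodory's theorem.

**Example.** Let the center be $0.5$. With high probability, an applicant of utility $0.8$ exits by clock $25\ell/0.3^2$. For utility $0.51$, the corresponding bound is 900 times larger. Local protocols thus draw fine distinctions only near the center. This is why few types suffice, however precise the interviews are.

**Analysis.** Our main result is the following.

**Theorem 2.** *For every menu, budget, cohort size and admissible objective, and for every $u\in[0,1]^n$, POLO returns a cohort with*
$$\mathbb E\,w(M)\ \ge\ \mathrm{OPT}(u)-O\big((1+\sigma)\sqrt{LK}\,\log^{21}n\big).$$
*The implied constant is absolute.*

The proof, in Appendix B, overcomes three obstacles.

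1. The benchmark can use what it has seen to infer which utilities remain. Lemma 8 bounds the value of such inference by the number of types.
2. The right cutoffs are unknown, and learning the pool near every cutoff would cost too much. Lemma 9 shows that, with centers at the running average price, the losses from wrong centers telescope.
3. The committee never observes the utility of an admitted applicant, and the scores of admitted applicants are biased by selection. Lemma 10 removes this bias without further pulls.

## 5 Top-K Selection

**Corollary 3.** *Let $L=1$ and $w=w_{\rm top}$. Suppose some policy with budget $B$ has expected utility $Kv$ on a shuffled pool. Then POLO with budget $B$ has expected utility at least $K\big(v-\tilde O((1+\sigma)/\sqrt K)\big)$ on that pool.*

This is immediate from Theorem 2. The comparison covers weak pulls only, strong pulls only, every strong pull policy for SWAP, and every choice of tiers, each held to budget $B$. The committee need not know which is best. Having to learn this, however, has a price.

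**Theorem 4.** *Let $L=1$, $w=w_{\rm top}$, $\sigma=1/8$ and $n=B=2K$. For all large $K$, there is a menu of one weak and one strong pull for which every policy has regret $\Omega(\sqrt K)$ on some pool.*

## 6 Promoting Diversity

Following Lin and Bilmes [4], Schumann et al. use $w_{\rm div}(M)=\sum_g\sqrt{S_g}$. This function is not Lipschitz at zero, but Theorem 2 still gives the optimal rate.

**Corollary 5.** *For every menu and budget, there is a policy whose regret for $w_{\rm div}$ is $\tilde O(\sqrt{1+\sigma}\,L^{3/4}K^{1/4})$ on every pool.*

*Proof.* Let $R$ be the regret bound of Theorem 2, and run POLO with the admissible function $F=\sum_g\min(S_g,\eta\sqrt{S_g})$. Since $F/\eta\le w_{\rm div}\le F/\eta+L\eta/4$, the regret is at most $R/\eta+L\eta/4$. Take $\eta=2\sqrt{R/L}$. ∎

For comparison, a balanced cohort with utilities of constant order has $w_{\rm div}$ of order $\sqrt{LK}$.

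**Theorem 6.** *Let $L\ge2$, $\sigma\ge1$, $K\ge\sigma^2L$ and $n=LK$, with equal groups and only weak pulls. For a suitable budget and admissible objective, every policy has regret $\Omega(\sigma\sqrt{LK})$ on some pool. For the same budget and $w_{\rm div}$, every policy has regret $\Omega(\sqrt\sigma\,L^{3/4}K^{1/4})$ on some pool.*

In this range, Theorem 2 and Corollary 5 are therefore optimal in $\sigma$, $L$ and $K$ simultaneously, up to logarithmic factors.

## 7 Discussion

### 7.1 Benefits

POLO needs no data from earlier seasons about the distribution of utilities. Theorem 2 holds pool by pool, so it can be averaged over any prior that is exchangeable within groups. The same bound then holds against the Bayes-optimal policy for that prior.

POLO also decides on each applicant before examining the next. Hence the freedom to keep shortlists and call applicants back is worth at most $\tilde O((1+\sigma)\sqrt{LK})$.

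### 7.2 Limitations

Our result is statistical. We do not give a polynomial-time method for (1), and we report no experiments. The power of the logarithm has not been optimized, and it makes the bound uninformative at the scale of one department. We also assume unbiased Gaussian scores with known gains.

### 7.3 Design Choices

The rule that nobody is admitted unseen cannot simply be dropped. Suppose the budget buys no pulls, and one of two groups of size $K$ has utility $1$ while the other has utility $0$. If unseen admissions were allowed, the benchmark would earn $K$. No policy could guarantee more than $K/2$.

## 8 Conclusion

We determined, up to logarithmic factors, what a committee loses by not knowing its pool. One policy attains the value of the best pool-specific interviewing strategy up to a lower-order term, for arbitrary menus and concave diversity objectives. Natural next steps are a polynomial-time implementation, removal of the dependence on $n$, and an extension to biased scores.

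## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $\ell,\ \gamma,\ \delta$ | $\lceil C_0\log n\rceil,\ \sqrt{L/K},\ n^{-10}$ |
| $c,\ \zeta$ | Center and exit time |
| $A,\ C,\ T,\ b$ | Decision, cost, final clock and coin of one applicant |
| $d,\ \phi(u),\ Q_p$ | Number of types, type distribution at utility $u$, law of a record |
| $\mathcal G_c,\ \mathcal C_g,\ \beta$ | Candidate type distributions, confidence set, and its width $4d\ell$ |
| $p^\circ$ | The candidate that represents the true pool (B.1) |
| $y=(\alpha,\theta,\lambda)$ | Prices of utility, seats and cost |
| $V_g,\ V_g^c$ | Best payoff from one applicant, and best local payoff (B.2) |

## B Proofs

Sections B.1–B.5 use the conventions of Section 4. Implied constants there are absolute and do not depend on $C_0$. We take $C_0$ large enough that each term $e^{-\Omega(\ell)}$ below is at most $n^{-100}$.

Call a path *tame* if $|X_t-ut|\le\sqrt{\ell t}$ for all $t\in[1,n^4+2]$. By the Brownian maximal inequality on dyadic blocks, a path fails to be tame with probability $O(e^{-\ell/4}\log n)\le\delta^2$.

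### B.1 Types

*Proof of Lemma 1.* Let $\rho(u)=\max(|u-c|,n^{-2})$. On a tame path, $1\le t<\zeta$ implies $|u-c|\,t\le5\sqrt{\ell t}$. Hence $\zeta\le25\ell/\rho(u)^2$.

Cover $[0,1]$ from left to right by intervals $[v,v+h]$ with $h=\rho(v)/(100\ell)$. On each interval, $\rho$ is within one percent of $\rho(v)$. Since $\int_0^1du/\rho(u)=O(\ell)$, there are $O(\ell^2)$ intervals.

Fix an interval and put $\rho=\rho(v)$ and $\tau=\zeta+2$. For each $u=v+hx$ with $x\in[0,1]$, a path that is tame for $u$ lies in the event
$$E=\{\tau\le26\ell/\rho^2,\ \ |X_\tau-v\tau|\le6\ell/\rho\}.$$
The likelihood ratio of the stopped path under $u$ against $v$ is
$$\exp\big(hx(X_\tau-v\tau)-h^2x^2\tau/2\big)=1+\sum_{k\ge1}a_kx^k.$$
On $E$, for complex $|x|\le4$, the exponent has modulus at most $0.24+0.03<\log2$. Cauchy's estimate gives $|a_k|\le2\cdot4^{-k}$. Truncation at degree $\ell$ therefore has error at most $4^{-\ell}$ on $[0,1]$.

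Let $B_m(x)=\binom\ell mx^m(1-x)^{\ell-m}$. Then $x^k=\sum_m\binom mk\binom\ell k^{-1}B_m(x)$, with coefficients in $[0,1]$. So the truncated series equals $\sum_mr_mB_m(x)$, where $r_m$ depends only on the path and $r_m\ge1-\sum_k|a_k|\ge1/3$.

Consider the $\ell+1$ positive measures with densities $r_m\mathbf 1_E$ against the path law at $v$. Their combination with weights $B_m(x)$ differs from the path law at $u$ by total mass at most $4^{-\ell}+\delta^2$. Normalize the measures, and then the resulting weights. This at most doubles the error. Finally, split each measure in two according to the coin, with weights $u$ and $1-u$. This gives $O(\ell^3)$ types, and unused types can be added to make $d$ independent of $c$. ∎

We have $|\mathcal G_c|\le(d/\delta)^d\le e^{d\ell}$. For each $p\in\mathcal G_c$, the law $Q_p$ is within $2\delta$ of a mixture of the laws $\nu_u$.

For a given group and center, let $\bar p=\int\phi\,dG_g$. Round $(1-\delta)\bar p$ up to positive multiples of $\delta/d$, and place the remaining mass on one type. This gives $p^\circ\in\mathcal G_c$ with $p^\circ\ge(1-\delta)\bar p$. The law $Q_{p^\circ}$ is within $2\delta$ of $\int\nu_u\,dG_g$.

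**Lemma 7 (shuffling).** *Draw $m$ members of a group without replacement, and give them independent types $Z_a\sim\phi(u_a)$. Call the empirical distribution $q$ of these types* typical *if $m\,\mathrm{KL}(q\|p^\circ)\le d\ell$. Then $q$ is typical with probability at least $1-\delta$. For typical $q$, the uniform law on sequences with empirical distribution $q$ is at most $e^{2d\ell}(p^\circ)^{\otimes m}$.*

*Proof.* Fix $q$. The function $f(u)=\sum_z\phi_z(u)q_z/p^\circ_z$ has mean at most $1/(1-\delta)$ under $G_g$. By Maclaurin's inequality,
$$\mathbb E\prod_a\frac{q_{Z_a}}{p^\circ_{Z_a}}=\mathbb E\prod_af(u_a)\le(1-\delta)^{-m}\le2.$$
When the empirical distribution is $q$, the first product equals $e^{m\mathrm{KL}(q\|p^\circ)}$. So each atypical $q$ has probability at most $2e^{-d\ell}$, and there are at most $(n+1)^d$ of them.

For the second claim, $(p^\circ)^{\otimes m}$ is constant on these sequences and gives them total mass at least $(m+1)^{-d}e^{-m\mathrm{KL}(q\|p^\circ)}$ [10]. ∎

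### B.2 The benchmark

Let $V_g(y)$ be the supremum of the payoff of a capped protocol at price $y$, when the utility is drawn from $G_g$. Let $V_g^c(y)$ be the same supremum over capped $c$-local protocols. Both functions are nonnegative, positively homogeneous and subadditive. Define
$$D(\alpha,\theta,\lambda)=F^*(\alpha)+(\theta+\lambda)K+\sum_gn_gV_g(\alpha_g,\theta,\lambda).$$

**Lemma 8.** *For all $\alpha\in[0,1]^L$ and $\theta,\lambda\in[0,1]$, we have $\mathrm{OPT}(u)\le D(\alpha,\theta,\lambda)+O(d\ell\sqrt{LK})$.*

*Proof.* Let $\theta'=\theta+8\ell\gamma$ and $\lambda'=\lambda+8\ell\gamma$. Both are at most $2$. Give group $g$ the center $\min(1,\theta'/\alpha_g)$, taken to be $1$ if $\alpha_g=0$.

*Step 1: localization.* For any policy on the shuffled pool, with $g$ denoting the group of $a$,
$$\mathbb E\,w(M)\le F^*(\alpha)+(\theta'+\lambda')K+\mathbb E\sum_a\big[(\alpha_gu_a-\theta')A_a-\lambda'C_a\big].$$
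Say that $a$ *exits* when its clock reaches $\zeta$. For such an applicant we change the accounting, but not the policy. We omit the cost of its later pulls, and we replace $A_a$ by $\mathbf 1\{\alpha_g\min(1,X_\zeta/\zeta)>\theta'\}$.

On a tame path with $\zeta<n^4$, the numbers $u_a$ and $X_\zeta/\zeta$ lie on the same side of the center, so the new decision maximizes $(\alpha_gu_a-\theta')A_a$. On a tame path with $\zeta=n^4$, it loses at most $\sqrt\ell/n^2\le1/n$. On other paths it loses at most $3$.

Replacing $u_a$ by the coin $b_a$ leaves the expectation unchanged. With the modified $A_a$ and $C_a$, put $R_a=(\alpha_gb_a-\theta')A_a-\lambda'C_a$ and $R=\sum_aR_a$. Then
$$\mathbb E\,w(M)\le F^*(\alpha)+(\theta+\lambda)K+\mathbb ER+O(\ell\gamma K).\tag{3}$$

*Step 2: one applicant.* Let $\Psi_g$ be the maximum of $\mathbb E_{Q_{p^\circ}}e^{\gamma R_a}$ over all local protocols, capped or not. A local protocol makes boundedly many pulls, so backward induction gives an optimal one. We claim that
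$$\log\Psi_g\le\gamma V_g(\alpha_g,\theta,\lambda)+O(\delta).\tag{4}$$

At any history of the optimal protocol, let $q$ be the conditional probability that the remaining cost exceeds $3/\lambda'$. Its continuation is at least as good as rejecting at once, so $e^\gamma(1-q+qe^{-3\gamma})\ge1$. As $\gamma$ is small, $q\le1/2$. In particular, no single pull that it makes costs more than $3/\lambda'$. Induction gives $\Pr(\lambda'C>6k)\le2^{-k}$.

Modify the protocol to reject whenever its next pull would make $\lambda'C>\ell$. Also replace $Q_{p^\circ}$ by $\int\nu_u\,dG_g$. These changes alter $\mathbb Ee^{\gamma R_a}$ by $O(\delta)$. The protocol is now capped, and it satisfies $\lambda C\le\ell$ and $R_a^2\le8A+4\ell C$. Hence
$$R_a+\gamma R_a^2\le(\alpha_gb-\theta)A-\lambda(C+\gamma C^2).$$
The inequality $e^x\le1+x+x^2$ for $x\le1$ gives (4).

*Step 3: the whole pool.* Generate each record from a type $Z_a\sim\phi(u_a)$. After time $\zeta+2$, continue the path as a Brownian motion with drift $u_a$. By Lemma 1, this changes the law of the experiment by at most $n\delta$.

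Condition on the multiset of pairs $(u_a,Z_a)$ in each group. Except with probability $L\delta$, every group has typical types. The types are then uniformly arranged within each group, and the utilities are uniformly arranged within each class of equal group and type.

A utility affects nothing until its applicant exits. We may therefore keep a shuffled deck of utilities for each class, and deal the next card when a member of that class exits.

Define a reference experiment by drawing the types independently from each group's $p^\circ$. Leave everything else unchanged, and pad the decks with zeros. By Lemma 7, any event has probability at most $e^{2Ld\ell}$ times its reference probability.

In the reference experiment the records are independent. The cards dealt depend only on the decks and on the types of applicants who have exited. So, given all observations and the types and records of those applicants, the other records remain independent. Each has its conditional law given its own history.

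Let $U_a$ be the optimal conditional value of $e^{\gamma R_a}$ in the problem of Step 2. Replace it by $e^{\gamma R_a}$ when $a$ exits or the policy ends. Each pull changes at most one $U_a$, so Bellman's inequality makes $\prod_aU_a$ a supermartingale. The reference expectation of $e^{\gamma R}$ is thus at most $\prod_g\Psi_g^{n_g}$.

By Markov's inequality, in the original experiment,
$$\Pr\Big(\gamma R>\sum_gn_g\log\Psi_g+3Ld\ell\Big)\le e^{-Ld\ell}+2n\delta.$$
Since $R\le n$, (4) gives $\mathbb ER\le\sum_gn_gV_g(\alpha_g,\theta,\lambda)+3Ld\ell/\gamma+O(1)$. Substitute this in (3). ∎

### B.3 Moving the center

**Lemma 9.** *Let $y=(\alpha,\theta,\lambda)$ and $y'=(\alpha',\theta',\lambda')$ be prices with $\alpha>0$ and $\alpha'\le\alpha$. If $|c-\min(1,\theta/\alpha)|\le n^{-2}$, then*
$$V_g(y+y')\le V_g(y)+V_g^c(y')+O(\alpha/n).$$

*Proof.* Given a capped protocol $\pi$, we build capped $c$-local protocols $\pi_1$ and $\pi_2$, to be paid at prices $y$ and $y'$. Both imitate $\pi$, and both copy its decision if it stops before $\zeta$. Otherwise they stop after the pull that reaches $\zeta$. Neither costs more than $\pi$, so it remains to choose their decisions $A_1,A_2$ at exit.

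Let $f_1(v)=\alpha v-\theta$ and $f_2(v)=\alpha'v-\theta'$. Put $r=\sqrt{\ell/\zeta}\ge n^{-2}$, and let $I$ be the set of $v\in[0,1]$ within $r$ of $X_\zeta/\zeta$. On a tame path, $u\in I$. If $I$ is empty, both protocols reject.

Suppose $\zeta<n^4$. Every point of $I$ is at least $3r$ from $c$, and so at least $2r$ from $\theta/\alpha$. Thus $f_1$ has constant sign on $I$, and $|f_1|\ge2\alpha r$ there.

- If $f_2$ has no zero in $I$, let $\pi_i$ admit exactly when $f_i>0$ on $I$.
- Otherwise $|f_2|\le2\alpha'r\le|f_1|$ on $I$. Let both admit exactly when $f_1>0$ on $I$.

In both cases, $f_1A_1+f_2A_2\ge(f_1+f_2)^+$ on $I$. The right side is at least what the decision of $\pi$ earns.

If $\zeta=n^4$, let $\pi_i$ admit when $f_i$ is positive somewhere on $I$. The same inequality holds up to $4\alpha r\le4\alpha/n$.

Finally, $\pi_i$ admits at exit only if $f_i$ is positive somewhere on $[0,1]$. So on a path that is not tame, the inequality fails by at most $4\alpha$. Take expectations, and then the supremum over $\pi$. ∎

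### B.4 Learning from transcripts

**Lemma 10.** *Let $\kappa=60\sigma\ell^5$. For every local protocol there is a function $\hat S$ of its transcript, with $|\hat S|\le\kappa$, such that for all $u\in[0,1]$,*
$$|\mathbb E_u\hat S-u\,\mathbb E_uA|\le\delta,\qquad{\Pr}_u(\hat S\ne0)\le9\ell\,\mathbb E_uA+\delta.$$

*Proof.* First consider one observation $\xi\sim N(m,1)$ with $m\in[0,2]$, and a measurable $\chi:\mathbb R\to\{0,1\}$. Let $f(v)=\mathbb E\chi(\xi+v)$. Differentiating the Gaussian density gives
$$f'(0)=\mathbb E[(\xi-m)\chi(\xi)],\qquad|f^{(k)}|\le\sqrt{k!},$$
where the second bound is Cauchy–Schwarz with the $k$th Hermite polynomial.

Interpolate $f$ at the points $k/\ell^2$, $|k|\le\ell$, and differentiate at zero. This approximates $f'(0)$ by
$$\ell^2\sum_{0<|k|\le\ell}c_kf(k/\ell^2),\qquad c_k=\frac{(-1)^{k+1}(\ell!)^2}{k(\ell-k)!(\ell+k)!}\in[-1,1].$$
The error is at most $(\ell!)^2\ell^{-4\ell}/\sqrt{(2\ell+1)!}\le\ell^{-3\ell}$. Define
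$$\psi(\xi)=\xi\,\chi(\xi)\mathbf 1\{|\xi|\le\ell\}-\ell^2\sum_{0<|k|\le\ell}c_k\,\chi(\xi+k/\ell^2).$$
For $|v|\le1/\ell$, the density of $\xi+v$ is at most $e$ times that of $\xi$ within distance $\ell$ of $m$. Gaussian tail bounds and a union bound over the shifts now give
$$|\psi|\le3\ell^3,\qquad|\mathbb E\psi-m\,\mathbb E\chi|\le e^{-\ell},\qquad\Pr(\psi\ne0)\le9\ell\,\mathbb E\chi+e^{-\ell}.\tag{5}$$

Now cut each pull into equal steps with lengths in $[\sigma^{-2},2\sigma^{-2}]$. Keep the steps that start before $\min(T,\zeta)$. There are at most $2n^5$ of them, and all lie within the transcript.

For a step of length $\tau$, condition on the past and on the Brownian bridge within the step. The increment divided by $\sqrt\tau$ is a variable $\xi\sim N(u\sqrt\tau,1)$. Let $\chi(\xi)$ indicate that $\min(T,\zeta)$ falls in this step and $A=1$. The function $\chi$ does not depend on $u$.

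Let the step contribute $\psi(\xi)/\sqrt\tau$, which has size at most $3\sigma\ell^3$. Let $S_0$ be the sum of the contributions and $N$ the number that are nonzero. The indicators $\chi(\xi)$ sum to $A$, so (5) gives
$$|\mathbb E_uS_0-u\,\mathbb E_uA|\le\delta/2,\qquad\mathbb E_uN\le9\ell\,\mathbb E_uA+\delta.$$

Likewise, after any step, the conditional expected number of further nonzero contributions is at most $10\ell$. Repeated use of Markov's inequality gives $\Pr_u(N\ge20\ell^2)\le2^{-\ell}$. Set $\hat S=S_0\mathbf 1\{|S_0|\le\kappa\}$. The truncation changes the mean by at most $6n^5\sigma\ell^32^{-\ell}\le\delta/2$. ∎

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 11.** *Let $\mu_{k,z}$ be probability measures for $k\le n$ and $z\le d$, and let $\mu_{k,p}=\sum_zp_z\mu_{k,z}$. For a positive probability vector $p^\circ$, put $H_k^2(p)=H^2(\mu_{k,p},\mu_{k,p^\circ})$. If probability vectors $p_i$ satisfy $\sum_{k<i}H_k^2(p_i)\le3\beta$ for every $i$, then $\sum_iH_i^2(p_i)=O(d^3\ell^2\beta)=O(\ell^{15})$.*

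*Proof.* Let $h(s)=s^2/(1+|s|)$ and
$$f_k(v)=\int h\Big(\sum_zv_z\frac{d\mu_{k,z}}{d\mu_{k,p^\circ}}\Big)\,d\mu_{k,p^\circ}.$$
Each $f_k$ is even and convex, with $f_k(v)\le\|v\|_1$ and $f_k(tv)\ge t^2f_k(v)$ for $t\in[0,1]$. For $s\ge-1$ we have $h(s)/4\le(\sqrt{1+s}-1)^2\le2h(s)$. So, with $v_i=p_i-p^\circ$,
$$\sum_{k<i}f_k(v_i)\le12\beta,\qquad H_i^2(p_i)\le2f_i(v_i).$$

Fix $\varepsilon\in[1/n,1]$. For an index set $I$, define the symmetric convex body
$$\mathcal K_I=\Big\{v\in[-1,1]^d:\sum_{k\in I}f_k(v)\le\varepsilon\Big\}.$$
It contains the cube of radius $1/(n^2d)$.

Suppose $v_i\in\mathcal K_I$ and $f_i(v_i)>4d^2\varepsilon$. We show that adding $i$ to $I$ at least halves the volume. The point $v_i/(2d)$ is outside $\mathcal K_{I\cup\{i\}}$, so that body lies in a slab $|e\cdot v|\le(e\cdot v_i)/(2d)$ for some unit vector $e$.

Let $\omega$ be the area of the central section of $\mathcal K_I$ orthogonal to $e$. By Brunn's theorem it is the largest parallel section. The new body therefore has volume at most $\omega\,(e\cdot v_i)/d$. The old body contains the cones over this section with apexes $\pm v_i$, which together have twice that volume.

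Take the indices with $f_i(v_i)>4d^2\varepsilon$ in order. Place each in one of $\lceil12\beta/\varepsilon\rceil$ bins, choosing a bin $I$ with $v_i\in\mathcal K_I$. One exists by pigeonhole. By the volume bounds, a bin receives at most $d\log_2(n^2d)\le d\ell$ indices. So there are $O(d\ell\beta/\varepsilon)$ such indices.

Sum over the $O(\ell)$ dyadic values of $\varepsilon$, using $f_i(v_i)\le2$. The remaining indices contribute $O(d^2)$. ∎

### B.5 Proof of Theorem 2

The coordinate $Y_{g,1}$ starts at $2$ and grows by at most $1$ per applicant. Each group therefore has at most $\ell$ phases, and $Y_{g,1}$ at most doubles within a phase.

**Lemma 12.** *Run POLO without early stopping. With probability $1-O(1/n)$, in every phase of every group, $p^\circ$ stays in the confidence set, and the following hold, with sums over the applicants of the phase:*
$$\sum A_a\le(1+\gamma)\sum\bar x_{a,2}+O(\ell^{15}/\gamma),\qquad\sum C_a\le\sum\bar x_{a,3}+O(\ell^{15}/\gamma),\tag{6}$$
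$$\sum b_aA_a\ge\sum\bar x_{a,1}-O(\kappa)\Big(\ell\gamma\sum\bar x_{a,2}+\ell^{15}/\gamma\Big).\tag{7}$$

*Proof.* *Step 1: reduction to independent records.* Draw in advance a type for each applicant and each of the $n^2+1$ possible centers. When an applicant is examined, generate the record from the type for the current center. By Lemma 1, this changes the law of the run by at most $n\delta$.

By Lemma 7, except with probability $n(n^2+1)\delta$, the types of every suffix of every shuffled group are typical for every center.

Condition on the history at the start of a phase, and on the empirical distribution of the remaining members' types for the new center. The history does not depend on the order of these members, so their types are uniformly arranged. During the phase, these members affect the run only through these types.

By Lemma 7, it suffices to show that the phase fails with probability $O(e^{-3d\ell})$ when its records are independent with law $Q_{p^\circ}$. We work in that experiment. Write $\mathbb E^\circ$ for expectation given the past.

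*Step 2: confidence sets.* Let $\mu_{k,p}$ be the joint law of the drawn pair and the transcript for the phase's $k$th applicant, when the record has law $Q_p$. Let $\Lambda_i(p)$ be the likelihood ratio of $p$ against $p^\circ$ after $i$ applicants. Both
$$\Lambda_i(p)\qquad\text{and}\qquad\Lambda_i(p)^{1/2}\exp\Big(\tfrac12\sum_{k\le i}H_k^2(p)\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, all of them stay below $e^\beta$, except with probability $2|\mathcal G_c|e^{-\beta}\le2e^{-3d\ell}$.

On this event $p^\circ$ stays in the confidence set. Every $p$ in the set has $\Lambda_i(p)\ge e^{-\beta}$, and hence $\sum_{k\le i}H_k^2(p)\le3\beta$.

For a pair $(\pi,p)$, let $H^2(\pi,p)$ be the squared Hellinger distance between the transcript laws of $\pi$ under $Q_p$ and $Q_{p^\circ}$. Let $e_a$ be its average over the mixture used for $a$. The mixture has four atoms, so $e_a$ is at most four times the largest $H_a^2(p)$ in the current confidence set. Lemma 11 gives $\sum e_a=O(\ell^{15})$.

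*Step 3: predictions and expectations.* For $|f|\le m$ and $\eta>0$,
$$|\mathbb E_Pf-\mathbb E_Qf|\le\eta\,\mathbb E_Qf^2+(1/\eta+m)H^2(P,Q).\tag{8}$$
This follows from $dP-dQ=2\sqrt{dQ}(\sqrt{dP}-\sqrt{dQ})+(\sqrt{dP}-\sqrt{dQ})^2$.

Let $U$ be $A$ or $C$, so that $0\le U\le1/\gamma$. Apply (8) to $f=U+\gamma U^2\le2U$ with $\eta=\gamma/8$, and average over the mixture. This gives
$$\mathbb E^\circ\big(A_a+\tfrac\gamma2A_a^2\big)\le(1+\gamma)\bar x_{a,2}+10e_a/\gamma+2\delta,\tag{9}$$
$$\mathbb E^\circ\big(C_a+\tfrac\gamma2C_a^2\big)\le\bar x_{a,3}+10e_a/\gamma+\delta.\tag{10}$$

The variable $bA$ is not a function of the transcript, so we use Lemma 10. Every $Q_p$ with $p\in\mathcal G_c$ is within $2\delta$ of a mixture of the laws $\nu_u$. Under it, $\hat S$ and $bA$ have the same mean up to $O(\kappa\delta)$, and $\Pr(\hat S\ne0)\le9\ell\,\mathbb EA+O(\ell\delta)$. Applying (8) to $\hat S/\kappa$ with $\eta=\gamma$ gives
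$$\bar x_{a,1}-\mathbb E^\circ(b_aA_a)\le\kappa\big(9\ell\gamma\,\mathbb E^\circ A_a+2e_a/\gamma+O(\ell\delta)\big).\tag{11}$$

*Step 4: expectations and outcomes.* If $0\le U\le1/\gamma$, then
$$\mathbb E^\circ e^{\pm\gamma U/2}\le\exp\big(\pm\tfrac\gamma2\mathbb E^\circ U+\tfrac{\gamma^2}4\mathbb E^\circ U^2\big).$$
By Ville's inequality, for either sign and except with probability $e^{-\beta}$,
$$\pm\sum(U_a-\mathbb E^\circ U_a)\le\tfrac\gamma2\sum\mathbb E^\circ U_a^2+2\beta/\gamma.$$
The upper bounds for $A$ and $C$, with (9) and (10), give (6). The lower bound for $bA$, with (9) and (11), gives (7). ∎

*Proof of Theorem 2.* Work on the event of Lemma 12.

*Feasibility.* We have $\sum_{a\in P_g}\bar x_a=n_g\int_0^1x_g(t)\,dt$. By (1), both $\sum_a\bar x_{a,2}$ and $\sum_a\bar x_{a,3}$ are at most $K'$. Summing (6) over at most $L\ell$ phases bounds the seats and the cost by $K'+O(\ell^{16}\gamma K)\le K$. So POLO never stops early.

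*The plan is realized.* Let $\tilde S_g=\sum_{a\in P_g}b_aA_a$. Sum (7) over all phases. Since $F$ is monotone, Lipschitz and concave,
$$F(\tilde S)\ge\int_0^1J(t)\,dt-O(\sigma\ell^{21}\sqrt{LK}).\tag{12}$$

*The plan is nearly optimal.* Because $p^\circ\in\mathcal C_g$, at all times
$$\max_{x\in\mathcal X_g}\langle y_g(t),x\rangle\ge V_g^{c_g}(y_g(t))-O(\delta/\gamma).$$
Consider a phase with center $c$ during which $Y_g$ moves from $Y$ to $Y'$. By homogeneity, subadditivity and Lemma 9,
$$n_g\int_{\text{phase}}V_g^c(y_g(t))\,dt\ \ge\ V_g^c(Y'-Y)\ \ge\ V_g(Y')-V_g(Y)-O(1).$$
These bounds telescope. Let $\bar\alpha,\bar\theta,\bar\lambda$ be the average prices over $[0,1]$. Initially $V_g(Y_g)\le2$. At the end, $Y_g=(2,0,0)+n_g(\bar\alpha_g,\bar\theta,\bar\lambda)$, so $V_g(Y_g)\ge n_gV_g(\bar\alpha_g,\bar\theta,\bar\lambda)$.

Integrate (2), using the convexity of $F^*$ and $\bar\theta+\bar\lambda\le1$. Then apply Lemma 8, which holds for all prices. We obtain
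$$\int_0^1J(t)\,dt\ \ge\ D(\bar\alpha,\bar\theta,\bar\lambda)-(K-K')-O(L\ell)\ \ge\ \mathrm{OPT}(u)-O(\ell^{17}\sqrt{LK}).\tag{13}$$

Since $F\ge0$ and $\mathrm{OPT}\le n$, the failure event costs $O(1)$ in expectation. Thus (12) and (13) give
$$\mathbb EF(\tilde S)\ge\mathrm{OPT}(u)-O(\sigma\ell^{21}\sqrt{LK}).$$
In the actual run the coins are independent of $M$, so $\mathbb E[\tilde S\mid M]=S$. Jensen's inequality gives $\mathbb E\,w(M)\ge\mathbb EF(\tilde S)$. ∎

### B.6 Lower bounds

*Proof of Theorem 4.* Write $v=u-1/2$. Draw the values $v$ independently from the symmetric law under which $|v|$ equals $0,\frac14,\frac12$ with probabilities $\frac12,\frac14-\varepsilon,\frac14+\varepsilon$.

Let $Y\sim N(v,1/64)$ be a centered weak score, and let $m(Y)=\mathbb E[v\mid Y]$. The function $m$ is odd, increasing and $16$-Lipschitz. With $\Phi$ the normal distribution function, put
$$r_w=\mathbb E\,m(Y)^+=\tfrac12\mathbb E\big[|v|(2\Phi(8|v|)-1)\big],\qquad r_s=\mathbb Ev^+=\tfrac12\mathbb E|v|.$$
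Both are affine in $\varepsilon$. The ratio $r_w/r_s$ lies in $(0.95,1)$ and increases strictly with $\varepsilon$.

Give the strong pull gain $K$, and let its cost $j$ be the value of $r_s/r_w$ at $\varepsilon=0$. Then $r_w-r_s/j=\eta\varepsilon$ for a constant $\eta>0$. Let
$$\Theta=K/2+B\max(r_w,r_s/j).$$

*An arbitrary policy.* Reveal an applicant's utility after a strong pull or a second pull. Track the sum, over pulled applicants, of the positive part of the posterior mean of $v$. The expected value of the cohort is at most $K/2$ plus the final expectation of this sum.

A weak first pull adds $r_w$ in expectation, and a strong first pull adds $r_s$. A second pull after a weak one adds $\min(\mathbb E[v^+\mid Y],\mathbb E[v^-\mid Y])$. Other pulls add nothing.

For $Y\ge0$, every negative atom has likelihood at most $e^{-2}$ times that of the atom $0$. So this minimum is at most $2e^{-2}r_s\le r_w$, and the same holds for $Y<0$ by symmetry. If $X$ is the amount spent on strong first pulls, it follows that
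$$\mathbb E\,w(M)\le K/2+r_w(B-\mathbb EX)+(r_s/j)\,\mathbb EX.$$

Take $\varepsilon=\pm1/(10\sqrt K)$. By Pinsker's inequality, the two laws of the pool are within total variation $1/2$. Hence $\mathbb E_+X+\mathbb E_-(B-X)\ge B/2$. For at least one sign,
$$\mathbb E\,w(M)\le\Theta-\eta|\varepsilon|B/4=\Theta-\Omega(\sqrt K).$$

*A policy that knows the sign.* If $\varepsilon>0$, pull everyone weakly and admit the top $K$ scores. This set differs from $\{Y>0\}$ in a number of applicants whose second moment is $O(K)$. Their scores lie between $0$ and a middle order statistic, which tends to $0$ in probability. Since $m$ is bounded and Lipschitz, Cauchy–Schwarz shows that the value is $\Theta-o(\sqrt K)$.

If $\varepsilon<0$, pull $\lfloor B/j\rfloor\ge1.8K$ applicants strongly and admit the top $K$. With probability $1-e^{-\Omega(K)}$, rounding recovers all their utilities, fewer than $K$ have $v>0$, and more than $K$ have $v\ge0$. The value is $\Theta-O(1)$.

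Both priors are exchangeable, so $\mathbb E\,\mathrm{OPT}(u)\ge\Theta-o(\sqrt K)$ under each. The average regret is therefore $\Omega(\sqrt K)$ for one sign. ∎

*Proof of Theorem 6.* Let $m=\lfloor L/2\rfloor$, $k=\lfloor K/m\rfloor$, $B=mk$ and $\varepsilon=\sigma/(2\sqrt k)$. Then $m\ge L/3$, $k\ge K/L$ and $\varepsilon\le1$. Form $m$ pairs of groups. In each pair, choose one *good* group by an independent fair coin and give its members utility $\varepsilon$. All other utilities are zero.

Let $N_i$ be the number of pulls in pair $i$, and let $kx_i$ be the number in its good group. Then $\sum_ix_i\le m$. Every admitted applicant has been pulled, so that group contributes utility at most $\varepsilon kx_i$.

Stop the history at the $k$th pull of pair $i$, or at the end of the run. Its laws under the two choices for this pair have divergence at most $k\varepsilon^2/(2\sigma^2)=1/8$, and so total variation at most $1/4$. Among these pulls, the expected number that go to the bad group is therefore at least $\frac12\mathbb E\min(N_i,k)-k/8$.

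With $z=\mathbb E\sum_i\min(N_i,k)/(mk)$, we obtain
$$\frac1m\,\mathbb E\sum_i\min(x_i,1)\le\min\Big(z,\ \frac98-\frac z2\Big)\le\frac34.\tag{14}$$

The benchmark can review and admit $k$ members of each good group. For the admissible objective $\sum_g\min(S_g,\varepsilon k)$, (14) gives average regret at least $m\varepsilon k/4=\Omega(\sigma\sqrt{LK})$.

For $w_{\rm div}$, use $\sqrt x\le(1+x)/2-((1-x)^+)^2/8$. By (14) and Jensen's inequality, $\mathbb E\sum_i\sqrt{x_i}\le m(1-1/128)$. The average regret is at least $m\sqrt{\varepsilon k}/128=\Omega(\sqrt\sigma\,L^{3/4}K^{1/4})$. ∎
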